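# Locally Weighted Random Forest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The out-of-bag prediction interval for a random forest has the same width at every predictor value. Zhang, Zimmerman, Nettleton and Nordman suggest adapting it to nonconstant variance as conformal intervals are adapted, by dividing each error by a local estimate of scale. We ask whether coverage survives this step and show that, in general, it does not. A response that is left out of its own scale estimate still enters the out-of-bag errors of its neighbors. For Breiman's algorithm with one predictor and any fixed node size, the limiting miscoverage at nominal rate $\alpha$ can exceed a constant multiple of $1/\log(1/\alpha)$. For fully grown trees and $t_\nu$ errors, it equals $\alpha^{\nu/(\nu+\log 2\sqrt3)+o(1)}$ as $\alpha\to0$. We then give a repair that uses the trees omitting two cases at once and requires no new trees. The repaired interval has asymptotically correct training-conditional coverage in every fixed dimension, whether or not the forest is consistent. With one predictor and fully grown trees, it also has correct coverage at each interior predictor value under heteroscedasticity, although the forest is inconsistent.

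**Keywords:** conditional coverage; heteroscedasticity; mutual nearest neighbors; out-of-bag errors; studentization.

## 1 Introduction

Each tree in a random forest (Breiman, 2001) omits about 37% of the training cases, so every training response can be predicted by trees that never saw it. Johansson et al. (2014) and Zhang et al. (2020) turn the resulting out-of-bag (OOB) errors into prediction intervals. Zhang et al. prove that these intervals have asymptotically correct coverage when the errors are homoscedastic and the forest is consistent.

Constant width is the main weakness of the method. In their concluding remarks, Zhang et al. propose an analogue of the locally weighted conformal inference of Lei et al. (2018), without giving details or theory. The direct analogue has three steps:

1. Estimate a scale function by applying a forest to the absolute OOB errors.
2. Divide each absolute OOB error by the OOB estimate of its scale.
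3. Multiply a quantile of these ratios by the scale estimated at the new case.

Every step is out-of-bag, so the construction appears to be as safe as the original.

It is not. The scale assigned to case $i$ is an average of the absolute errors of its neighbors, and those neighbors were predicted with the help of $Y_i$. An unusual training response therefore inflates its own denominator. An unusual future response cannot do so. We show that this discrepancy need not vanish as the sample grows, determine its exact exponent for heavy-tailed errors, and remove it using only the original forest.

Section 2 defines the direct and repaired intervals. Section 3 states their coverage properties, Section 4 compares the results with earlier work, and Section 5 records what remains open. All proofs are in the Supplemental Materials.

## 2 Constructing Locally Weighted Prediction Intervals

### 2.1 The Random Forest Algorithm

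Let $\mathcal C_n=\{(X_i,Y_i)\}_{i=1}^n$ be training data in $\mathbb R^p\times\mathbb R$, and let $(X,Y)$ be a new case. We use the algorithm in Section 2.1 of Zhang et al. (2020). Each of $B$ trees is grown on an independent bootstrap sample of size $n$. A node is divided by the best least-squares split among *mtry* randomly chosen predictors. Splitting stops when the node holds at most *nodesize* cases, counted with multiplicity, or has constant responses or predictors. Thresholds lie midway between adjacent values in the node, and ties are broken without reference to case labels.

### 2.2 Subforest Weights

Let $N_{bj}$ be the number of copies of case $j$ in bootstrap sample $b$, and let $L_b(x)$ be the terminal cell of tree $b$ containing $x$. For $A\subset\{1,\dots,n\}$, let $O_A$ index the trees that omit every case in $A$. Define

$$v_{bj}(x)=\frac{N_{bj}I\{X_j\in L_b(x)\}}{\sum_kN_{bk}I\{X_k\in L_b(x)\}},\qquad w_j^A(x)=\frac1{|O_A|}\sum_{b\in O_A}v_{bj}(x),$$

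with an empty average taken as zero. The subforest $O_A$ has its own prediction, OOB errors and scale estimate:

$$\widehat m^A(x)=\sum_{j\notin A}w_j^A(x)Y_j,\qquad D_j^A=Y_j-\widehat m^{A\cup\{j\}}(X_j),\qquad \widehat\rho^A(x)=\sum_{j\notin A}w_j^A(x)|D_j^A|.$$

None of these involves the cases in $A$. We drop the superscript when $A$ is empty, so $\widehat m$ is the usual forest prediction and $D_j$ is the usual OOB error.

### 2.3 Direct and Pairwise Intervals

Let $\widetilde w$ denote the weights of a second forest, grown on $\{(X_j,|D_j|)\}$ with new bootstrap samples and the same tuning parameters. One may instead reuse the first forest and take $\widetilde w=w$. Our results hold for both choices. Put

$$\widetilde\rho(x)=\sum_j\widetilde w_j(x)|D_j|,\qquad S_i^{\rm dir}=\frac{|D_i|}{\sum_{j\ne i}\widetilde w_j^{\{i\}}(X_i)\,|D_j|}.$$

The *direct interval* is $\mathcal I_\alpha^{\rm dir}=\widehat m(X)\pm Q^{\rm dir}\widetilde\rho(X)$, where $Q^{\rm dir}$ is the $\lceil(1-\alpha)n\rceil$th smallest of the scores $S_i^{\rm dir}$. A ratio with zero denominator is taken as infinite.

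Our repair recomputes the error of each neighbor $j$ from the trees that omit both $i$ and $j$:

$$S_i^{\rm pair}=\frac{|D_i|}{\widehat\rho^{\{i\}}(X_i)}=\frac{|D_i|}{\sum_{j\ne i}w_j^{\{i\}}(X_i)\,\big|Y_j-\widehat m^{\{i,j\}}(X_j)\big|}.$$

The *pairwise interval* is $\mathcal I_\alpha^{\rm pair}=\widehat m(X)\pm Q^{\rm pair}\widehat\rho(X)$, where $Q^{\rm pair}$ is the corresponding quantile. About $B\exp(-2)$ trees omit any given pair. Their predictions at $X_j$ were already computed to obtain $D_j$, so they need only be averaged again.

## 3 Asymptotic Properties of Locally Weighted Intervals

We follow the terminology of Zhang et al. (2020). Type I coverage is marginal, Type II is conditional on $\mathcal C_n$, Type III is conditional on $X=x$, and Type IV is conditional on both. Condition (c.1) holds throughout, and the other conditions hold where stated.

**(c.1)** The training cases and the new case are iid, and $p$ is fixed. The values of $B$, *mtry* and *nodesize* are nonrandom, and $B\to\infty$ as $n\to\infty$, at any rate.

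**(c.2)** $\mathbb E|Y|^r<\infty$ for some $r>1$, and the conditional distribution of $Y$ given $X$ has no atoms.

**(c.3)** There is one predictor, with a continuous positive density on $[0,1]$, and $Y=m(X)+\sigma(X)\epsilon$. The functions $m$ and $\sigma>0$ are continuous on $[0,1]$. The error $\epsilon$ is independent of $X$ and has mean zero and a bounded density.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For each fixed nodesize and each sufficiently small $\alpha$, there is a bounded error distribution such that, under (c.3) with $\sigma\equiv1$,*

$$\liminf_{n\to\infty}\mathbb P(Y\notin\mathcal I_\alpha^{\rm dir})\ge\frac{c_0}{\log(1/\alpha)}.$$

The error distribution does not depend on $n$, $m$ or the predictor density. Theorem 1 rules out every distribution-free miscoverage bound of the form $C\alpha^c$, even asymptotically and even for the default *nodesize* of 5. The next result treats familiar error distributions and is sharp.

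**Theorem 2.** *Assume (c.3) and nodesize $=1$. Suppose the density of $\epsilon$ lies between two positive multiples of $(1+|y|)^{-\nu-1}$, where $\nu>1$. Then the lower and upper limits of $\mathbb P(Y\notin\mathcal I_\alpha^{\rm dir})$ as $n\to\infty$ are both of the form*

$$\alpha^{\nu/(\nu+\gamma)+o(1)}\quad\text{as }\alpha\to0,\qquad \gamma=\log(2\sqrt3).$$

*The same holds conditionally on $X=x$, for every $x\in(0,1)$.*

For the $t_3$ errors used in the simulations of Zhang et al., the exponent is about $0.707$, so the ratio of actual to nominal miscoverage is unbounded. The constant $\gamma$ has a geometric meaning. An outlying training case obtains a large score only when the cases that it regards as near neighbors do not regard it as one. The probability of this event decays exponentially in the neighbor ranks, at rate $\gamma$.

The failure also occurs at a conventional level.

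**Proposition 1.** *Under (c.3) with nodesize $=1$, there is a bounded error distribution for which $\liminf_n\mathbb P(Y\notin\mathcal I_{0.01}^{\rm dir})>0.024$.*

We turn to the pairwise interval. Let $\widehat H_n$ be the empirical cdf of $S_1^{\rm pair},\dots,S_n^{\rm pair}$. Writing $RF$ for the fitted forest, let

$$H_n(t)=\mathbb P\{|Y-\widehat m(X)|\le t\widehat\rho(X)\mid\mathcal C_n,RF\}$$

be the true coverage obtained with multiplier $t$.

**Theorem 3.** *Under (c.2), for every $p$ and all sequences of mtry and nodesize values,*

$$\sup_{t\ge0}|\widehat H_n(t)-H_n(t)|\xrightarrow{P}0.$$

*Consequently, for every $\alpha\in(0,1)$,*

$$\mathbb P(Y\in\mathcal I_\alpha^{\rm pair}\mid\mathcal C_n)\xrightarrow{P}1-\alpha\qquad\text{and}\qquad\mathbb P(Y\in\mathcal I_\alpha^{\rm pair})\to1-\alpha.$$

Theorem 3 gives Types I and II coverage without a regression model, a condition on the predictor distribution, or consistency of either $\widehat m$ or $\widehat\rho$. It also supplies a diagnostic: when $\widetilde w=w$, the statistic $\widehat H_n(Q^{\rm dir})$ consistently estimates the actual coverage of the direct interval, in any dimension.

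The proof of Theorem 3 remains valid if every scale estimate is replaced by 1. The unweighted OOB interval therefore has correct marginal coverage in the examples above, and their failure is caused by the weighting.

The purpose of weighting is to obtain coverage at individual predictor values. This too is possible without consistency.

**Theorem 4.** *Assume (c.3) and nodesize $=1$. For every $x\in(0,1)$ and $\alpha\in(0,1)$,*

$$\mathbb P(Y\in\mathcal I_\alpha^{\rm pair}\mid X=x)\to1-\alpha,$$

*although $\widehat m(x)-m(x)$ has a nondegenerate limiting distribution.*

As with a $t$ statistic from a small sample, neither the center nor the scale settles down, but the studentized error becomes a pivot. The pairwise scores estimate the distribution of that pivot. The direct scores estimate a different one.

## 4 Alternative Intervals and Earlier Results

### 4.1 Conformal Intervals

Locally weighted split conformal intervals (Lei et al., 2018) avoid the problem because the calibration cases are withheld from both fits. The methods of Kim et al. (2020) and Gupta et al. (2022) use all the data and guarantee marginal coverage $1-2\alpha$ when the number of trees is suitably randomized. They require the score function for case $i$ to be built without case $i$. The direct score violates this requirement.

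Leaving out two cases is an established device. It appears in the proofs of Barber et al. (2021) and Kim et al. (2020), and in the rescaled calibration scores of Deutschmann et al. (2023).

### 4.2 Other Adaptive Forest Intervals

The closest methodological work is that of Johansson et al. (2014) and Boström et al. (2017), who normalize OOB errors by estimates of local difficulty, including estimates built from OOB errors. Boström et al. observe that OOB scores and test scores need not share a distribution. Lu and Hardin (2021) estimate the conditional error distribution by weighting OOB errors, and prove consistency for a version that splits the sample.

We know of no earlier proof that locally weighted OOB calibration can fail persistently, or any determination of the size of the failure.

### 4.3 Guarantees Based on Stability

The last step in the proof of Theorem 3 is the second-moment argument of Rogers and Wagner (1978), applied to prediction intervals by Steinberger and Leeb (2023). Liang and Barber (2023) give related results for the jackknife+. Soloff et al. (2024) showed that bagging itself provides stability, and Wang et al. (2023) obtained coverage bounds for slightly enlarged, constant-width forest intervals under tail conditions.

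Those results do not cover $\widehat\rho$, which is a nonlinear function of the whole forest and appears in a denominator. We control it through a distribution-free inequality for tree weights (Lemma 5). To our knowledge, Theorem 3 is the first training-conditional guarantee at the nominal level for an interval scaled by the OOB errors of a single, unmodified Breiman forest. Avoiding consistency matters because deep forests can be inconsistent (Biau and Devroye, 2010; *Inconsistency of Deep Random Forests*, 2026).

## 5 Concluding Remarks

An out-of-bag average of out-of-bag errors still depends on the omitted response. This dependence can cause lasting undercoverage, and the trees that omit pairs of cases remove it.

Our negative results concern one predictor. We expect the effect to weaken when forest weights are spread over many cases, as they typically are in higher dimensions, but we have not proved this. We have not determined the size of the effect for normal errors, or whether the order in Theorem 1 is the worst possible. The constant $c_0$ from our proof is small, and we report no simulations. Extending Theorem 4 to larger node sizes is also open.

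## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49:486–507.

Biau, G. and Devroye, L. (2010). On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *Journal of Multivariate Analysis*, 101:2499–2518.

Boström, H., Linusson, H., Löfström, T., and Johansson, U. (2017). Accelerating difficulty estimation for conformal regression forests. *Annals of Mathematics and Artificial Intelligence*, 81:125–144.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

Deutschmann, N., Rigotti, M., and Rodríguez Martínez, M. (2023). Adaptive conformal regression with jackknife+ rescaled scores. arXiv:2305.19901.

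Gupta, C., Kuchibhotla, A. K., and Ramdas, A. (2022). Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition*, 127:108496.

*Inconsistency of Deep Random Forests* (2026). arXiv:2612.06569.

Johansson, U., Boström, H., Löfström, T., and Linusson, H. (2014). Regression conformal prediction with random forests. *Machine Learning*, 97:155–176.

Kim, B., Xu, C., and Barber, R. F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. arXiv:2002.09025.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113:1094–1111.

Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

Lu, B. and Hardin, J. (2021). A unified framework for random forest prediction error estimation. *Journal of Machine Learning Research*, 22(8):1–41.

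Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6:506–514.

Schilling, M. F. (1986). Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Advances in Applied Probability*, 18:388–405.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25(131):1–35.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*, 51:290–311.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.

Wang, Y., Wu, H., and Nettleton, D. (2023). Stability of random forests and coverage of random-forest prediction intervals. arXiv:2310.18814.

Zhang, H., Zimmerman, J., Nettleton, D., and Nordman, D. J. (2020). Random forest prediction intervals. *The American Statistician*, 74:392–406.

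# Supplemental Materials

Throughout, $\theta=e^{-1}$ and $s=$ *nodesize*. The positive constants $c$ and $C$ may change from line to line. Lemmas are stated where they are first used and proved at the end of each section.

## S.1 Proofs of the Results for One Predictor

Under (c.3), the responses are almost surely distinct. Further splitting of a node with constant responses does not change a tree's predictions. We may therefore ignore that stopping rule for both forests.

Let $|A|\le2$ and $j\notin A$. The *rank* of $j$ from a point $x$ is the number $R$ of cases outside $A$ that are nearer to $x$ than $X_j$ is. Let $d$ be the number of cases outside $A$ strictly between $x$ and $X_j$.

**Lemma 1.** *Conditionally on the data, the following hold for both $w$ and $\widetilde w$.*

*(a) $\mathbb E\,w_j^A(x)\le4^s2^{-d}$. If $s=1$, then also $\mathbb E\,w_j^A(x)\le\theta^R$.*

*(b) For bounded $R$, $w_j^A(x)\ge c_s\theta^R+o_P(1)$, where $c_s=\mathbb P\{\mathrm{Poisson}(1)\ge s\}$. Equality holds if $s=1$.*

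For $s=1$ these are the bagged nearest neighbor weights of Biau and Devroye (2010).

**Proof of Theorem 1.** Constants in this proof depend only on $s$. Set

$$\eta=\alpha^2,\qquad\delta=\alpha^{60},\qquad L=2\lceil\log_2(1/\delta)\rceil,\qquad\pi=1/L.$$

Take $\epsilon=\xi-\pi+\delta U$, where $\xi\sim\mathrm{Bernoulli}(\pi)$ and $U\sim\mathrm{Uniform}[-1,1]$ are independent.

Consider a case $j$ at a fixed number of places, in the ordering of the predictor, from case 1 or from the new case. By Lemma 1(a) and continuity, $m$ contributes $o_P(1)$ to $D_j$. The nonzero differences $\xi_j-\xi_k$ all have the same sign, so

$$\big||D_j|-\Delta_j\big|\le2\delta+o_P(1),\qquad\Delta_j=\sum_kw_k^{\{j\}}(X_j)I(\xi_k\ne\xi_j).\tag{S.1}$$

*Training scores.* Let $J$ be the case with $\xi_J\ne\xi_1$ that is fewest places from case 1, with ties broken to the right, and say that it is $\ell\ge1$ places away. Let $J'$ be adjacent to $J$ on the side of case 1. Then $\xi_{J'}\ne\xi_J$. If $\ell=1$, then $J'$ is case 1 itself, which is how $Y_1$ enters its own denominator.

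Each of the following statements fails with probability at most $\eta+o(1)$.

1. $|D_1|\le C\eta^{-1}(\delta+2^{-\ell})$. This follows from (S.1), Lemma 1(a) and Markov's inequality.
2. The nearest neighbor $j$ of case 1 has $|D_j|\ge\eta\delta$. Indeed, $\epsilon_j$ has density at most $1/(2\delta)$ and is not used in $\widehat m^{\{j\}}$.
3. The rank $R$ of $J$ from $X_1$ satisfies $e^R\le16^\ell\eta^{-3}$.
4. The rank $R'$ of $J'$ from $X_J$ satisfies $e^{R'}\le16\eta^{-3}$.

To verify statement 3, note that the rescaled spacings near $X_1$ converge to iid exponentials, independent of the $\xi$ values. In the limit, successive nearest neighbors fall to the left or right according to fair coin tosses. Given $\ell$, the variable $R+1$ is then a sum of $\ell$ geometric variables, and $\mathbb E(3/2)^{R+1}=3^\ell$. Now use Markov's inequality with $e<(3/2)^{5/2}$ and $3^{5/2}<16$. Statement 4 is the same calculation with $\ell=1$.

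Suppose all four statements hold and $\alpha$ is small. Outside an event of probability $o(1)$, Lemma 1(b) and (S.1) give $|D_J|\ge c\eta^3$. The denominator of $S_1^{\rm dir}$ is then at least

$$c\eta^6\max(\delta,16^{-\ell})\ge c\eta^6\max(\delta,\delta^{3/4}2^{-\ell}).$$

Hence $S_1^{\rm dir}\le t_0:=C\eta^{-7}\delta^{-3/4}=C\alpha/\delta$. The event $Q^{\rm dir}>t_0$ requires more than $\alpha n$ scores to exceed $t_0$, so Markov's inequality yields

$$\mathbb P(Q^{\rm dir}>t_0)\le4\alpha+o(1).\tag{S.2}$$

*The new case.* Let $E$ be the event that the new case has $\xi=1$ while the $L$ training cases on each side of it have $\xi=0$. Then $\mathbb P(E)\to\pi(1-\pi)^{2L}\ge1/(16L)$.

Given $E$, the weight at $X$ on cases with $\xi=1$ has mean at most $C2^{-L}$. For small $\alpha$, it follows that $|Y-\widehat m(X)|\ge1/2$ with conditional probability at least $3/4-o(1)$.

The nearest $L/2$ cases on each side satisfy $\mathbb E(|D_j|\mid E)\le C\delta+o(1)$ by (S.1). The remaining cases have total expected weight at most $C2^{-L/2}\le C\delta$. Their absolute errors are uniformly bounded, and each is at most $2+o_P(1)$. Dominated convergence, using Lemma 1(a), gives

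$$\mathbb E\{\widetilde\rho(X)\mid E\}\le CL\delta+o(1).$$

Thus $|Y-\widehat m(X)|/\widetilde\rho(X)\ge c/(L\delta)$ with conditional probability at least $1/2-o(1)$. For small $\alpha$ this bound exceeds $t_0$. By (S.2), the lower limit of the miscoverage is at least $1/(32L)-4\alpha$, which proves the theorem. □

**Proofs of Theorems 2 and 4.** We first describe the limit of the forest near a point. Let $\Pi$ be a unit-rate Poisson process on $\mathbb R$, and attach iid errors $\epsilon_z$ to the points of $\Pi\cup\{0\}$. For distinct points $z$ and $y$, let $R_{zy}$ count the other points of $\Pi\cup\{0\}$ that are nearer to $z$ than $y$ is. Put $W_{zy}=(1-\theta)\theta^{R_{zy}}$, and define $W^-_{zy}$ in the same way from $\Pi$ alone. Set

$$D_z^+=\epsilon_z-\sum_{y\ne z}W_{zy}\epsilon_y,\qquad D_z^-=\epsilon_z-\sum_{y\ne z,0}W^-_{zy}\epsilon_y,$$

$$\rho^\pm=\sum_{z\in\Pi}W_{0z}|D_z^\pm|,\qquad S^\pm=|D_0^+|/\rho^\pm.$$

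Both denominators are almost surely finite and positive. The cdf $H$ of $S^-$ is continuous because $\rho^-$ does not involve $\epsilon_0$.

**Lemma 2.** *Assume (c.3) and $s=1$. Given $X=x\in(0,1)$, both $|Y-\widehat m(X)|/\widehat\rho(X)$ and $|Y-\widehat m(X)|/\widetilde\rho(X)$ converge in distribution to $S^-$, and $\widehat m(x)-m(x)$ converges in distribution to $\sigma(x)\sum_yW_{0y}\epsilon_y$. The pair $(S_1^{\rm dir},S_2^{\rm dir})$ converges to two independent copies of $S^+$. The pair $(S_1^{\rm pair},S_2^{\rm pair})$ converges to two independent copies of $S^-$.*

**Lemma 3.** *For the error densities of Theorem 2, as $t\to\infty$,*

$$\mathbb P(S^->t)=t^{-\nu+o(1)},\qquad\mathbb P(S^+>t)=t^{-\nu-\gamma+o(1)}.$$

By Lemma 2 and exchangeability, the empirical cdf of either set of scores has convergent mean and vanishing variance at each continuity point of its limit. It therefore converges there in probability.

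For Theorem 4, take any $t_1,t_2$ with $H(t_1)<1-\alpha<H(t_2)$. Then $t_1\le Q^{\rm pair}\le t_2$ with probability tending to one. The coverage at $x$ lies between $H(t_1)-o(1)$ and $H(t_2)+o(1)$, and continuity of $H$ completes the proof.

For Theorem 2, fix a small $\eta>0$. Choose continuity points $t_1$ and $t_2$ of the law of $S^+$ within a factor of two of $\alpha^{-1/(\nu+\gamma)+\eta}$ and $\alpha^{-1/(\nu+\gamma)-\eta}$, respectively. For small $\alpha$, Lemma 3 gives $\mathbb P(S^+>t_2)<\alpha<\mathbb P(S^+>t_1)$. Thus $t_1\le Q^{\rm dir}\le t_2$ with probability tending to one. The miscoverage, marginally or at $x$, is asymptotically between $\mathbb P(S^->t_2)$ and $\mathbb P(S^->t_1)$. Apply Lemma 3 again and let $\eta\downarrow0$. □

**Proof of Proposition 1.** First evaluate $S^\pm$ with Bernoulli$(\pi)$ errors $\xi_z$, where $\pi=0.045$. Let $J$ be the point nearest the origin with $\xi_J\ne\xi_0$. Then

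$$|D_0^+|\le\theta^{R_{0J}},\qquad\rho^+\ge(1-\theta)\theta^{R_{0J}}|D_J^+|.$$

If one of the two nearest neighbors of $J$ has value $\xi_0$, then $|D_J^+|\ge(1-\theta)\theta$, and so $S^+\le e/(1-\theta)^2<6.9$.

When $\xi_0=0$, this condition fails with probability at most $\pi^2$. When $\xi_0=1$, failure requires the point $z$ nearest the origin to have $\xi_z=1$ or $R_{z0}\ge2$. The latter event has probability $1/9$, because $|z|$ is exponential with rate 2 and $R_{z0}$ is conditionally Poisson with mean $|z|$. Therefore

$$\mathbb P(S^+>6.9)\le2\pi^2+\pi/9<0.01.$$

Next, $S^->7$ whenever $\xi_0=1$ and $\sum_{y\in\Pi}a_y\xi_y<1$, where $a_y=8W_{0y}+7\sum_{z\ne y}W_{0z}W^-_{zy}$. These coefficients sum to 15, and those of the two points nearest the origin exceed $5.05$ and $1.85$. Hence $\sum_y\min(a_y,1)\le10.1$, and Markov's inequality gives

$$\mathbb P(S^->7)\ge\pi(1-10.1\pi)>0.0245.$$

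Now take $\epsilon=\xi-\pi+\delta U$. This changes each $D_z^\pm$ by at most $2\delta$. For small $\delta$ we therefore have $\mathbb P(S^+\ge6.95)<0.01$ and $\mathbb P(S^->6.95)>0.024$. The conclusion follows from Lemma 2, as in the preceding proof. □

**Proof of Lemma 1.** Every threshold is the midpoint of two consecutive in-bag values. The cell $L_b(x)$ is thus an interval containing the in-bag case nearest to $x$. A terminal cell with two or more distinct cases holds at most $s$ draws. Consequently,

$$I\{N_{bj}\ge s\text{ and no nearer case is drawn}\}\le v_{bj}(x)\le I\{\text{fewer than }s\text{ draws lie between }x\text{ and }X_j\},$$

and the first inequality is an equality if $s=1$.

Given $O_A$, its trees use independent bootstrap samples from the cases outside $A$. The number $V$ of draws between $x$ and $X_j$ is binomial with mean at least $d$. Hence

$$\mathbb P(V<s)\le4^s\,\mathbb E4^{-V}\le4^se^{-3d/4}\le4^s2^{-d}.$$

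Likewise, $R$ specified cases are all missed with probability at most $\theta^R$. This proves (a).

The counts of a bounded number of cases converge to independent Poisson(1) variables, and $|O_A|\to\infty$ in probability. Chebyshev's inequality for the average of the lower indicators gives (b). □

**Proof of Lemma 2.** Each numerator and denominator is built, by sums and absolute values, from the response at the evaluation point, terms $wY_j$, and terms $ww'Y_k$. Here $w$ is the weight of $j$ from the evaluation point, with rank $R$, and $w'$ is the weight of $k$ from $X_j$, with rank $R'$.

Since $ww'\le\sqrt{ww'}$, Lemma 1(a) and the Cauchy–Schwarz inequality give $\mathbb E(ww'\mid\text{data})\le\theta^{(R+R')/2}$. The conditional means of the $|Y_k|$ given the predictors are bounded. Discarding all terms with a rank above $T$ therefore changes the numerator and denominator by at most $C\theta^{T/2}$ in $L^1$, uniformly in $n$. The same bound holds in the limit model.

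Let $f$ be the predictor density. Around an interior point $x$, the points $nf(x)(X_j-x)$, marked by their errors, converge to the marked process $\Pi$. Around two distinct points, the limits are independent. Distances in $\Pi\cup\{0\}$ are almost surely untied, so the finitely many retained ranks converge jointly in distribution. The retained weights converge by Lemma 1(b), and the retained responses equal $m(x)+\sigma(x)\epsilon_j+o_P(1)$.

Let $n\to\infty$ and then $T\to\infty$. The limiting weights sum to one, so $m(x)$ cancels from every error, and $\sigma(x)$ cancels from every ratio.

It remains to identify the inner ranks $R'$. For $S_i^{\rm dir}$ they count case $i$, which gives $S^+$. For $S_i^{\rm pair}$ and for the new case they do not count the evaluation point, which gives $S^-$. Conditioning on $(X_1,X_2)$ and integrating gives the joint statements. □

The proof of Lemma 3 rests on the following tail estimate. Probabilities of mutual neighbor relations of fixed order were studied by Schilling (1986).

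**Lemma 4.** *Let $K=\min_{z\in\Pi}(R_{0z}+R_{z0})$. Then $\mathbb P(K\ge k)=\exp\{-\gamma k+o(k)\}$.*

**Proof of Lemma 3.** *Lower bounds.* Put $\kappa=\sum_zW_{0z}W_{z0}$. Then

$$\kappa\le\sum_{r\ge0}\theta^{\max(r,K)}\le(K+2)\theta^K.$$

The triangle inequality provides a variable $Z$, not involving $\epsilon_0$ and with $\mathbb E(Z\mid\Pi)\le3\mathbb E|\epsilon|$, such that

$$|D_0^+|\ge|\epsilon_0|-Z,\qquad\rho^-\le Z,\qquad\rho^+\le\kappa|\epsilon_0|+Z.$$

Let $C_1=6\mathbb E|\epsilon|$ and $t\ge1$. Given $\Pi$, the event $\{Z\le C_1,\ |\epsilon_0|>4C_1t\}$ has probability at least $ct^{-\nu}$. On this event $S^->t$, and also $S^+>t$ if $\kappa\le1/(4t)$. By Lemma 4, the last condition has probability at least $t^{-\gamma+o(1)}$.

*Small denominators.* Fix $k$, and condition on $\Pi$ and on all errors except those at the $k$ points of $\Pi$ nearest the origin. At these $k$ points, the vector $(D_z^\pm)$ is a constant plus $(I-M)$ times the vector of errors. The matrix $M$ is nonnegative with row sums at most $1-\theta^{k-1}$, so $\|(I-M)^{-1}\|_\infty\le e^{k-1}$.

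The event $\rho^\pm\le u$ thus confines these $k$ errors to a cube of side $C_ku$, and has probability $O(u^k)$. Because $k$ is arbitrary, we may fix a small $\eta>0$ and restrict attention to $\rho^\pm\ge t^{-\eta}$.

*Upper bound for $S^-$.* Jensen's inequality gives $\mathbb E|D_0^+|^{\nu-\eta}<\infty$. Hence $\mathbb P(|D_0^+|>t^{1-\eta})\le Ct^{-(1-\eta)(\nu-\eta)}$, as required.

*Upper bound for $S^+$.* We use the following fact. If $V$ is independent of $\epsilon$ and $\mathbb E|V|\le Ct^\eta\tau h$, then

$$\mathbb P(|\epsilon|\ge h,\ |\epsilon-V|\le\tau|\epsilon|)\le Ct^\eta h^{-\nu}\min(1,\tau^2).\tag{S.3}$$

For $\tau>1/2$, this follows from the tail bound for $\epsilon$. For $\tau\le1/2$, the event forces $|V|\ge h/2$, $|\epsilon-V|\le2\tau|V|$ and $|\epsilon|\ge2|V|/3$. Its probability given $V$ is therefore at most $C\tau h^{-\nu}I(|V|\ge h/2)$, and Markov's inequality gives (S.3).

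If $S^+>t$, at least one of two alternatives holds.

The first is $|\epsilon_0|\ge t\rho^+/2$. Let $z$ attain $K$, and write $D_z^+=W_{z0}(V-\epsilon_0)$. Given $\Pi$, the variable $V$ is independent of $\epsilon_0$ and has absolute mean at most $C/W_{z0}$. Since $W_{0z}|D_z^+|\le\rho^+$, the event in (S.3) occurs for $\epsilon_0$ with

$$h=\tfrac12t^{1-\eta},\qquad\tau=\frac{2}{tW_{0z}W_{z0}}=\frac{Ce^K}{t}.$$

Because $\gamma<2$, Lemma 4 gives $\mathbb E\min(1,\tau^2)\le\mathbb E\tau^{\gamma-\eta}\le Ct^{-\gamma+\eta}$. This alternative has probability at most $Ct^{-\nu-\gamma+(\nu+2)\eta}$.

The second is that, for some $r\ge0$, the point $y$ with $R_{0y}=r$ satisfies $W_{0y}|\epsilon_y|\ge t\rho^+/\{4(r+1)^2\}$. Write $D_y^+=\epsilon_y-V$, so that $\mathbb E(|V|\mid\Pi)\le\mathbb E|\epsilon|$. Since $W_{0y}|D_y^+|\le\rho^+$, the event in (S.3) occurs for $\epsilon_y$ with

$$\tau=4(r+1)^2/t,\qquad h=e^rt^{-\eta}/\tau.$$

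Summing (S.3) over $r$ gives at most $Ct^{-\nu-2+(\nu+1)\eta}$. Letting $\eta\downarrow0$ completes the proof. □

**Proof of Lemma 4.** Let $-b<0<a$ be the points of $\Pi$ adjacent to the origin. Then $a$ and $b$ are independent unit exponentials, and by symmetry it suffices to consider $a<b$. Both $R_{0z}$ and $R_{z0}$ are nondecreasing as $z$ moves away from the origin on either side. Writing $\Pi(\cdot,\cdot)$ for the number of points in an open interval, we obtain

$$K=\min(U,V+1),\qquad U=\Pi(a,2a),\qquad V=\Pi(a,b)+\Pi(-2b,-b).$$

For $a<b<2a$, the Poisson generating function gives

$$e^{-a-b}\,\mathbb E(u^Uv^V\mid a,b)=\exp\{-(b-a)(6-uv-2v)-(2a-b)(4-u-v)\}.$$

For $b>2a$, the right side is instead $\exp\{-a(6-uv-2v)-(b-2a)(3-2v)\}$. Integrating,

$$\mathbb E(u^Uv^V;\,a<b)=\frac1{6-uv-2v}\left(\frac1{4-u-v}+\frac1{3-2v}\right)\tag{S.4}$$

whenever the three denominators are positive.

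Let $u_0=1+\sqrt3$ and $v_0=3-\sqrt3$. These satisfy

$$u_0+v_0=4,\qquad u_0v_0+2v_0=6,\qquad 1<v_0<3/2,\qquad u_0v_0=e^\gamma.$$

Expression (S.4) is finite for $v=v_0$ and $1\le u<u_0$. Markov's inequality gives $\mathbb P(K\ge k)\le C_u(uv_0)^{-k}$, and letting $u\uparrow u_0$ proves the upper bound.

For the lower bound, expand (S.4) as a power series. For any $i,j\ge0$, its coefficients dominate those of

$$\frac1{24}\left(\frac{uv+2v}6\right)^i\left(\frac{u+v}4\right)^j.$$

After $(u,v)$ is replaced by $(u_0u,v_0v)$, the two expressions in parentheses become probability generating functions of bounded random vectors. Their means are $(1/\sqrt3,1)$ and $(u_0/4,v_0/4)$. These lie on opposite sides of the diagonal, so $(1,1)$ is a positive combination of them.

Fix $\eta>0$. Choose $i,j=O(k)$ so that the sum of $i$ independent vectors of the first kind and $j$ of the second has mean $(1+\eta)(k,k)+O(1)$. This sum lies in $[k,(1+2\eta)k]^2$ with probability tending to one. Undoing the substitution gives

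$$\mathbb P(K\ge k)\ge\tfrac1{24}\{1-o(1)\}(u_0v_0)^{-(1+2\eta)k}.$$

Since $\eta$ is arbitrary, the lemma follows. □

## S.2 Proof of Theorem 3

We need two lemmas. The first is a version of the weight condition of Stone (1977) that permits the splits to depend on the responses.

**Lemma 5.** *Let $|A|\le3$, $n\ge6$ and $q>1$. Let $g_j$, $j\notin A$, be nonnegative random variables. Suppose $X$ has the predictor distribution and is independent of the collection formed by the $g_j$, the cases outside $A$ and the forest randomization. Then*

$$\mathbb E\sum_{j\notin A}w_j^A(X)g_j\le C_{p,q}\Big(\frac1n\sum_{j\notin A}\mathbb Eg_j^q\Big)^{1/q}.$$

**Lemma 6.** *Assume (c.2), and let $|A|\le1$ and $k\notin A$. Then $\widehat m^A(X)$ and $\widehat\rho^A(X)$ are $O_P(1)$, and*

$$\widehat m^A(X)-\widehat m^{A\cup\{k\}}(X)\xrightarrow{P}0,\qquad\widehat\rho^A(X)-\widehat\rho^{A\cup\{k\}}(X)\xrightarrow{P}0.$$

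Let $\omega(\delta)=\mathbb E\sup_y\mathbb P(|Y-y|\le\delta\mid X)$. By (c.2) and dominated convergence, $\omega(\delta)\to0$ as $\delta\downarrow0$. Each $D_j^A$ is almost surely nonzero, so $\widehat\rho^A>0$ whenever $O_A$ is nonempty.

Fix $t\ge0$. Let $I^A(x,y)$ indicate that $|y-\widehat m^A(x)|/\widehat\rho^A(x)\le t$, and let $H^A$ be its integral over the law of $(X,Y)$. By Lemma 6, the intervals defined by $I^A(X,\cdot)$ and $I^{A\cup\{k\}}(X,\cdot)$ have endpoints differing by $o_P(1)$. The property of $\omega$ then gives

$$\mathbb E|I^A(X,Y)-I^{A\cup\{k\}}(X,Y)|\to0.\tag{S.5}$$

Put $\zeta_i=I^{\{i\}}(X_i,Y_i)-H^{\{i\}}$. By (S.5), replacing the superscripts in $\zeta_1$ and $\zeta_2$ by $\{1,2\}$ changes $\mathbb E\zeta_1\zeta_2$ by $o(1)$. Given the other cases and the forest randomization, the two modified variables are independent with mean zero. Thus $\mathbb E\zeta_1\zeta_2\to0$, and exchangeability gives $n^{-1}\sum_i\zeta_i\to0$ in $L^2$. Also, $n^{-1}\sum_iH^{\{i\}}-H_n(t)\to0$ in $L^1$ by (S.5). Therefore

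$$\widehat H_n(t)-H_n(t)\xrightarrow{P}0\quad\text{for each }t.\tag{S.6}$$

To make this uniform, apply Lemma 5 with $q=2$ and $g_j=I(|D_j|\le\delta)$:

$$\mathbb P\{\widehat\rho(X)<\delta/2\}\le2\,\mathbb E\sum_jw_j(X)g_j\le C\omega(\delta)^{1/2}.$$

Together with Lemma 6, this shows that $\limsup_n\mathbb E\{1-H_n(T)\}\to0$ as $T\to\infty$. Moreover, for all $\eta,T>0$,

$$\sup_t\{H_n(t+\eta)-H_n(t)\}\le2\omega(\eta T)+\mathbb P\{\widehat\rho(X)>T\mid\mathcal C_n,RF\},$$

and $\widehat\rho(X)=O_P(1)$. Applying (S.6) on a fine finite grid and using monotonicity proves uniform convergence.

Finally, $H_n$ is continuous and $\widehat H_n(Q^{\rm pair}-)\le1-\alpha\le\widehat H_n(Q^{\rm pair})$. Hence $H_n(Q^{\rm pair})\to1-\alpha$ in probability, and therefore in $L^1$. Taking conditional and unconditional expectations gives the two coverage statements. □

**Proof of Lemma 5.** Let $\mu$ be the law of $X$. For one tree conditioned to omit $A$, put $a_j=n\int v_j\,d\mu$. By Hölder's inequality, and Jensen's inequality over the trees, it suffices to bound $n^{-1}\sum_j\mathbb Ea_j^u$ uniformly in $n$ for every finite $u\ge1$.

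For a set $U$, let $d(U)$ count the distinct in-bag cases in $U$. If the in-bag case $j$ lies in the terminal cell $L$, then $a_j\le N_jh_j$, where $h_j=n\mu(L)/d(L)$. Set $h_j=0$ for the other cases. The moments of $N_j$ are bounded, so by the Cauchy–Schwarz inequality it suffices to bound $n^{-1}\sum_j\mathbb Eh_j^u$ for every $u$.

Let $\mathcal U_k$ be the class of unions of at most $k$ terminal cells from a single axis-parallel tree of any size. Such a set is also a union of cells of a tree with $\ell=(2p+1)k$ leaves. To see this, keep only the at most $k-1$ splits that separate the chosen cells from one another, and then cut out each chosen cell with at most $2p$ further splits.

The trace of such a union on $M$ points is determined by the tree's shape, its split variables, the choice of leaves, and the number of points in each leaf. The leaf counts determine how many points go left at each node, and hence which points do. The growth function of $\mathcal U_k$ therefore satisfies

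$$G_k(M)\le(8p)^\ell\binom{M+\ell}{\ell},\qquad\text{so}\qquad\log G_k(2n)\le C_p\,k\log(en/k)\quad(k\le n).$$

Condition on the bootstrap counts, and let $n'$ be the number of distinct in-bag cases. Their predictors are iid with law $\mu$. The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that

$$\mathbb P\Big\{\mu(U)-d(U)/n'>\tau\sqrt{\mu(U)}\text{ for some }U\in\mathcal U_k\Big\}\le4G_k(2n')e^{-n'\tau^2/4}.$$

Hence, with probability at least $1-e^{-x}$, every $U\in\mathcal U_k$ satisfies

$$n'\mu(U)\le2d(U)+4\log\{4G_k(2n)\}+4x.$$

Let $h_{(k)}$ be the $k$th largest $h_j$, where $k\le n'$, and let $U$ be the union of the cells containing the top $k$ cases. Then $d(U)\ge k$ and $n\mu(U)\ge h_{(k)}d(U)$. With probability at least $1-e^{-x}$, it follows that

$$h_{(k)}\le(n/n')\{C_p\log(en/k)+4x\}.$$

The conditional $u$th moment of $h_{(k)}$ is thus at most $C(n/n')^u\log^u(en/k)$, and these bounds sum over $k$ to at most $Cn(n/n')^u$. Finally, $n'\ge1$, and $\mathbb P(n'<n/4)$ is exponentially small by the bounded differences inequality. Therefore $\mathbb E(n/n')^u$ is bounded. □

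**Proof of Lemma 6.** Jensen's inequality and Lemma 5 show that $\widehat m^A(X)$ is bounded in $L^u$ for every $1\le u<r$ and $|A|\le3$. The same then holds for $D_j^A$ when $|A|\le2$. A second application of Lemma 5 gives

$$\sup_n\mathbb E\sum_jw_j^A(X)|g_j|^u<\infty\qquad(1\le u<r,\ |A|\le2),\tag{S.7}$$

both for $g_j=Y_j$ and for $g_j=|D_j^A|$. In particular, the stated quantities are $O_P(1)$.

We claim that, for either choice of $g$ and for $|A|\le2$,

$$\sum_j\{w_j^{A\cup\{k\}}(X)-w_j^A(X)\}g_j\xrightarrow{P}0.\tag{S.8}$$

Condition on $O_A$, and put $M=|O_A|$, which tends to infinity in probability. For $b\in O_A$, let $\chi_{bk}=I(N_{bk}=0)-\theta_n$, where $\theta_n=\{1-1/(n-|A|)\}^n\to\theta$. Write $\mathrm{av}_k$ for the average over $k\notin A$, and define

$$\Gamma=\sup_{\max_b|t_b|\le1}\ \mathrm{av}_k\Big|\frac1M\sum_{b\in O_A}\chi_{bk}t_b\Big|.$$

The Cauchy–Schwarz inequality gives $\Gamma^2\le M^{-2}\sum_{b,b'}|\mathrm{av}_k\,\chi_{bk}\chi_{b'k}|$. Different bootstrap samples are independent, and $\mathbb E\chi_{bk}\chi_{bl}=O(1/n)$ for $k\ne l$. Each term with $b\ne b'$ therefore has second moment $O(1/n)$. Thus $\mathbb E(\Gamma^2\mid O_A)\le1/M+C/\sqrt n$, and $\Gamma\to0$ in probability.

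Take $t_b=\sum_jv_{bj}(X)g_j$ and $1<u<r$. Truncation at level $T$ gives

$$\mathrm{av}_k\Big|\frac1M\sum_b\chi_{bk}t_b\Big|\le T\Gamma+T^{1-u}\frac1M\sum_b|t_b|^u.$$

The last average is $O_P(1)$ by Jensen's inequality and (S.7). Letting $n\to\infty$ and then $T\to\infty$ shows that the left side is $o_P(1)$. By exchangeability, the term for each fixed $k$ is also $o_P(1)$. That is,

$$\frac1M\sum_{b\in O_{A\cup\{k\}}}t_b=\frac{\theta_n}M\sum_{b\in O_A}t_b+o_P(1).$$

The choice $t_b\equiv1$ gives $|O_{A\cup\{k\}}|/M=\theta_n+o_P(1)$. Dividing the two relations proves (S.8).

With $g_j=Y_j$, (S.8) is the assertion for $\widehat m$, now for all $|A|\le2$. The moment bounds upgrade it to convergence in $L^u$ for $u<r$. For $|A|\le1$, it follows that $D_j^A-D_j^{A\cup\{k\}}\to0$ in $L^u$, and this difference has the same law for every $j\notin A\cup\{k\}$. Lemma 5 then yields

$$\mathbb E\sum_{j\notin A\cup\{k\}}w_j^{A\cup\{k\}}(X)\,\big|D_j^A-D_j^{A\cup\{k\}}\big|\to0.$$

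Combining this with (S.8) for $g_j=|D_j^A|$ proves the assertion for $\widehat\rho$. □
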